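# Pricing tail events to achieve minimax regret in distortion-risk bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with $K$ arms and bounded rewards, in which the learner is judged by a distortion riskmetric of the mixture of arms played over $T$ rounds. Upper bounds of the form $(\log T/T)^\nu$ are known for this problem, but its optimal rate is not. We determine the minimax regret, up to universal constants, for every continuous concave distortion. For the proportional hazard transform $u^\gamma$, for instance, it is of order $(K/T)^{\min(\gamma,1/2)}$. Our algorithm puts a dual price on each tail event and lets an adversarial bandit compete for the priced rewards. We also determine the rate for non-concave distortions that are Lipschitz apart from power singularities at the endpoints. In particular, a non-constant Lipschitz distortion has rate $(K/T)^{1/2}$ if it is concave, and $(K/T)^{1/3}$ otherwise.

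## 1 Introduction

We study a bandit learner who cares about the whole distribution of the outcomes she generates. She may be assigning treatments and care about inequality between patients, or choosing suppliers and care about rare long delays. Such preferences are commonly described by a *distortion riskmetric*, which applies a function $h$ to tail probabilities before integrating them. Examples include the mean, the conditional value-at-risk (CVaR), the Gini deviation, and the probability weights of prospect theory.

Most work on risk-sensitive bandits competes with the best single arm. Cassel et al. (2018) showed that this is the appropriate benchmark for quasiconvex criteria. Tatlı et al. (2025a,b) observed that for many distortions a mixture of arms is strictly better than every arm. They gave algorithms that discretize the set of mixtures and have average regret $O((\log T/T)^\nu)$, where $\nu>0$ depends on the riskmetric.

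These works leave the optimal rate undetermined. Their analysis combines $q$-Hölder continuity of the riskmetric with Wasserstein confidence sets, whose radii are at least of order $T^{-1/2}$. Such an argument does not go below $T^{-q/2}$, which is $T^{-1/4}$ for $h(u)=\sqrt u$. To our knowledge, no matching lower bounds were available.

**Our contribution.** The question we address is: *given a distortion $h$, what is the best achievable regret as a function of $K$ and $T$?* Theorem 3.1 answers it for all continuous concave $h$, with an explicit formula and no logarithmic gap. Theorem 4.1 answers it for a broad class of non-concave $h$. The table lists some consequences.

| Riskmetric | $h(u)$ | Minimax regret |
|---|---|---|
| Gini deviation | $u(1-u)$ | $(K/T)^{1/2}$ |
| Upper CVaR, $\tau\le 1/2$ | $\min(u/\tau,1)$ | $\min(1,\sqrt{K/(\tau T)})$ |
| Wang's right-tail deviation | $\sqrt u-u$ | $(K/T)^{1/2}$ |
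| Proportional hazard, $0<\gamma\le1$ | $u^\gamma$ | $(K/T)^{\min(\gamma,1/2)}$ |
| Lower CVaR, trimmed mean | Lipschitz, not concave | $(K/T)^{1/3}$ |
| Tversky–Kahneman, $1/2\le\gamma<1$ | $u^\gamma/(u^\gamma+(1-u)^\gamma)^{1/\gamma}$ | $(K/T)^{\gamma/(1+2\gamma)}$ |

Our starting point is the work of Molina et al. (2023) on buying data for fair allocation. There too, a non-separable objective makes a mixture of arms (data sources) better than any single arm. They linearize the objective with a dual variable, keep this variable bounded with the help of a Lipschitz extension, and pass the resulting virtual rewards to an adversarial bandit.

We use this scheme with one dual variable per reward threshold. A direct transposition pays the Lipschitz constant of the extension, and only gives the exponent $\gamma/2$ for $u^\gamma$. Two additions yield the exact rate. First, the dual player is charged for the variance that its prices impose on the bandit. Second, we show that the play frequencies stay multiplicatively close to one fixed mixture. This removes all logarithms, and it also protects the learner against events too rare to be observed.

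**Related work.** Gopalan et al. (2017) and Prashanth and Bhat (2022) study distorted values with a per-pull regret against the best arm, which is a different criterion. Kock et al. (2023) allow mixtures, but treat Lipschitz functionals and do not charge for exploration. Agrawal and Devanur (2014) and Berthet and Perchet (2017) study bandits with concave global objectives. For Lipschitz concave $h$, the exponent $1/2$ is the one that these works and Molina et al. (2023) lead one to expect. The exponent $1/3$ is known for the mean-variance criterion (Sani et al., 2012; Vakili and Zhao, 2016), which is not a distortion riskmetric.

Several tools are borrowed:

- the log-barrier bandit and its negative divergence term (Agarwal et al., 2017; Wei and Luo, 2018);
- self-bounding of the regret (Zimmert and Seldin, 2021), and exploration distributions that cover all good policies (Agarwal et al., 2014);
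- the martingale formula for minimax regret (Abernethy et al., 2009), and offset bounds on it (Rakhlin and Sridharan, 2014);
- the removal of logarithms by maximal inequalities (Audibert and Bubeck, 2009);
- lower bounds that hide a perturbation in one arm (Auer et al., 2002).

## 2 Preliminaries

### 2.1 Model and assumptions

There are $K\ge2$ arms and a known horizon $T\ge2K$. We write $\delta=K/T$. Arm $k$ has an unknown law on $[0,1]$, with survival function $S_k(x)=\Pr(X>x)$. At round $t$ the learner pulls an arm $k_t$ and observes a reward $X_t$ from its law. We think of each arm as an independent i.i.d. tape, whose next entry is revealed when the arm is pulled.

A known continuous function $h:[0,1]\to\mathbb R$ defines the riskmetric
$$U_h(S)=\int_0^1h(S(x))\,dx .$$
For $\alpha$ in the simplex $\mathcal P_K$, let $S_\alpha=\sum_k\alpha_kS_k$. Let $N_k(t)$ be the number of pulls of arm $k$ up to round $t$, and let $\hat\alpha_k=N_k(T)/T$. The empirical survival function of $X_1,\dots,X_t$ is $\hat S_t$.

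**Notation.** We write $\bar u=\min(u,1-u)$ and $\lambda_\pm=\max(\pm\lambda,0)$. The set of supergradients of a concave $h$ at $u$ is $\partial h(u)$. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except in Section 4 and Appendix C, where they may depend on $h$.

### 2.2 Benchmark and regret

Following Tatlı et al. (2025a,b), the regret is
$$\mathrm{Reg}=\max_{\alpha\in\mathcal P_K}U_h(S_\alpha)-\mathbb E\,[U_h(S_{\hat\alpha})].$$
The minimax regret $\mathcal R(h,K,T)$ is the infimum over algorithms of the supremum of $\mathrm{Reg}$ over the laws of the arms.

The maximum has to range over mixtures. For the Gini deviation and two arms that always return $0$ and $1$ respectively, each arm has value $0$, while their even mixture has value $1/4$.

## 3 Algorithm and Regret Bounds

In this section $h$ is concave. Define
$$\sigma=\sup\big\{|\lambda|\sqrt{\bar u}:\ u\in[\delta,1-\delta],\ \lambda\in\partial h(u)\big\},$$
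$$\xi=\sup_{0\le u\le\delta}\ \max\big\{h(u)-h(u/K),\ h(1-u)-h(1-u/K)\big\},$$
$$\rho=\sigma\sqrt\delta+\xi .\tag{1}$$
The first term of $\rho$ is the cost of estimating a probability from $T/K$ samples. The second is the cost of giving weight $1/K$ to an arm that carries an event too rare to be seen. If $\rho=0$, then $h$ is constant, so we assume $\rho>0$.

### 3.1 Overview of the algorithm

**Lipschitz extension.** Let $\tilde h$ agree with $h$ on $[\delta,1-\delta]$. Extend it linearly on both sides, using the left derivative of $h$ at $\delta$ and its right derivative at $1-\delta$. The algorithm works with the concave function $g=(\sqrt\delta/\rho)\tilde h$. This function is $\delta^{-1/2}$-Lipschitz and satisfies
$$|\lambda|\le\bar u^{-1/2}\qquad\text{for all }u\in(0,1),\ \lambda\in\partial g(u).\tag{2}$$
For $p\in[0,1]$, let
$$\ell(\lambda,p)=\lambda p+\max_{u\in[0,1]}\big(g(u)-\lambda u\big).$$
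Then $\ell(\lambda,p)\ge g(p)$, with equality when $\lambda\in\partial g(p)$.

**Dual part.** For each threshold $x$, a dual player chooses a price $\lambda_t(x)$ and then sees the bit $y_t(x)=\mathbf 1[X_t>x]$. In an epoch of length $n$ with prices in $[-L,L]$, its loss is
$$f_L(\lambda,y)=\ell(\lambda,y)+\frac{\lambda_+^2\,y+\lambda_-^2\,(1-y)}{L}.$$
The last term is the charge for variance. The dual player follows the minimax strategy defined by
$$W_n(m)=-n\,g(m/n),\qquad W_s(m)=\min_{|\lambda|\le L}\ \max_{y\in\{0,1\}}\big\{f_L(\lambda,y)+W_{s+1}(m+y)\big\},\tag{3}$$
where $m$ is the number of ones among the first $s$ bits. Let $\Lambda_{n,L}(s,m)$ be a minimizer in (3).

**Bandit part.** The prices turn $X_t$ into the virtual reward
$$r_t=\int_0^1\Big(\lambda_t(x)_+\,y_t(x)+\lambda_t(x)_-\,(1-y_t(x))\Big)dx .\tag{4}$$
This equals $\int\lambda_ty_t+\int(\lambda_t)_-$, and the second integral does not depend on the arm. Arms are chosen by following the regularized leader, with the barrier $B(\pi)=\sum_k\log\pi_k$.

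### 3.2 Algorithm and implementation

> **Algorithm 1.** Pull each arm once, and set $G=0\in\mathbb R^K$. For $j\ge0$, let $n_j=2^jK$ and $L_j=2^{(j+1)/2}$. Epoch $j$ consists of the rounds $n_j<t\le2n_j$. At each round $t\le T$ of epoch $j$:
>
> 1. Set $\lambda_t(x)=\Lambda_{n_j,L_j}(t-n_j-1,\ m_t(x))$, where $m_t(x)$ counts the earlier rewards of this epoch that exceed $x$.
> 2. Set $\beta_t=3\sqrt{t/K}$ and $\pi_t=\arg\max_{\pi\in\mathcal P_K}\{\langle G,\pi\rangle+\beta_tB(\pi)\}$.
> 3. Draw $k_t\sim\pi_t$, observe $X_t$, and add $r_t/\pi_{t,k_t}$ to $G_{k_t}$.

The tables (3) require $O(T^2)$ one-dimensional convex minimizations, and they do not depend on the data. Step 2 is a one-dimensional root search. Each $\lambda_t$ is a step function with at most $t$ pieces, so (4) is a finite sum. The algorithm neither discretizes the simplex nor estimates the law of any individual arm.

### 3.3 Regret bound

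**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for every continuous concave $h$, every $K\ge2$ and every $T\ge2K$,*
$$c\,\rho\le\mathcal R(h,K,T)\le C\,\rho .$$
*Algorithm 1 attains the upper bound.*

The first four rows of the table follow by evaluating (1).

Both terms of (1) are needed. The first one dominates for the mean. The second one determines the rate for $h(u)=1/\log(e^2/u)$, where
$$\mathcal R\asymp\frac{\log K}{\log(T/K)\,\log T}.$$
For fixed $K$, this is much smaller than $h(1/T)\asymp1/\log T$, which is the cost of confusing a tail probability of $1/T$ with $0$. Optimizing a riskmetric can therefore be easier than estimating it.

### 3.4 Sketch of proof

The upper bound rests on two lemmas. The first shows that the dual player can afford the charge for variance.

**Lemma 3.2.** *Let $n\ge2$ and $L\ge\sqrt2$. For every bit sequence and every $1\le s\le n$, the strategy $\Lambda_{n,L}$ satisfies*
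$$\sum_{i=1}^sf_L(\lambda_i,y_i)\le s\,g\Big(\frac1s\sum_{i=1}^sy_i\Big)+\frac{5n}{L}+39\sqrt n .$$

*Sketch of proof.* By minimax duality, the bits can be taken random, with conditional means $p_i$. A price of size $2^j$ can only profit from noise in rounds where $p_i\lesssim4^{-j}$. The corresponding variances form a geometric series, so the number of price scales does not appear. See Appendix A.2.

Write $V(\alpha)=U_g(S_\alpha)$. The second lemma compares the play of the algorithm with a deterministic mixture.

**Lemma 3.3.** *For every instance there is $\mu\in\mathcal P_K$ with positive coordinates such that, with $\chi(\alpha)=\sum_k\alpha_k/\mu_k$, Algorithm 1 satisfies:*

- (a) $V(\alpha)\le V(\mu)+\sqrt\delta\,(1-\chi(\alpha)/K)$ *for all $\alpha\in\mathcal P_K$;*
- (b) $V(\mu)-\mathbb E\,U_g(\hat S_T)\le C\sqrt\delta$;
- (c) $\mathbb E\sum_k(\hat\alpha_k/\mu_k+\mu_k/\hat\alpha_k)\le CK$.

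*Sketch of proof.* The mixture $\mu$ maximizes $V$ plus a small barrier. The usual logarithmic term of the bandit is large only when $\chi(\pi_t)$ is large. In that case the regret itself is large and absorbs the term. See Appendix B.1.

Parts (a) and (b) bound the regret for $g$ and the empirical distribution. Part (c) is then used twice: to pass from $\hat S_T$ to $S_{\hat\alpha}$, and to pass from $\tilde h$ back to $h$. This is done in Appendix B.2. The lower bound uses only Bernoulli arms, and is proved in Appendix B.3.

## 4 Extensions

### 4.1 Non-concave distortions

Without concavity, the dual relaxation can have a gap, and mixing two good arms can be bad. We show that this changes the achievable rate.

We call the endpoint $0$ a *cusp of order* $\gamma\in(0,1)$ if, almost everywhere near $0$, the derivative $h'$ has constant sign and $|h'(u)|\asymp u^{\gamma-1}$. The cusp is a *peak* if this sign is negative, and a *pit* otherwise. The endpoint $1$ is classified in the same way, using $u\mapsto h(1-u)$.

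A continuous $h$ is *tame* if it is locally Lipschitz on $(0,1)$ and, near each endpoint, is either Lipschitz or has a cusp. For such $h$, set
$$a=\min\big(\{1/2\}\cup\{\text{orders of cusps}\}\big),\qquad b=\min\big(\{1\}\cup\{\text{orders of peaks}\}\big).$$

**Theorem 4.1.** *Let $h$ be tame and non-constant. For all $K\ge2$ and $T\ge2K$, with constants depending only on $h$,*
$$\mathcal R(h,K,T)\asymp\begin{cases}(K/T)^{a}&\text{if $h$ is concave,}\\ (K/T)^{ab/(a+b)}&\text{otherwise.}\end{cases}$$

The proof is in Appendix C. A Lipschitz $h$ has $a=1/2$ and $b=1$, which gives the dichotomy stated in the abstract. The slower rate applies even to convex nonlinear distortions such as the lower CVaR, for which a single arm is always optimal. The Tversky–Kahneman function has a pit at $0$ and a peak at $1$, both of order $\gamma$, which gives the last row of the table.

### 4.2 Unbounded rewards

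Tatlı et al. (2025b) allow sub-Gaussian arms on $\mathbb R_+$. Suppose that $h$ is tame with $h(0)=0$, and that $S_k(x)\le Ce^{-cx^2}$ for all $k$. Since $|h(u)|\le Cu^a$, clipping the rewards at a level of order $\sqrt{\log T}$ changes every utility by $O(1/T)$. After rescaling, the upper bounds of Theorem 4.1 hold with an extra factor $\sqrt{\log T}$. The exponents are therefore unchanged.

## 5 Conclusion

We have determined the minimax regret of distortion-risk bandits with bounded rewards, up to constants, for all continuous concave distortions and all tame ones. In the concave case, the primal-dual scheme designed for choosing data sources becomes optimal once the dual player pays for variance and the bandit uses a log-barrier.

Non-concave distortions with interior singularities or slowly varying endpoints are not covered. For Prelec's function $\exp(-(-\log u)^\gamma)$ with $\gamma<1$, Lemma B.1 gives $\mathcal R\ge c\,(h(\delta)-h(3\delta/4))$. This rules out every polynomial rate, but we do not determine the exact order.

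## References

- Abernethy, J., Agarwal, A., Bartlett, P., and Rakhlin, A. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. Corralling a band of bandit algorithms. *COLT*, 2017.
- Agrawal, S. and Devanur, N. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Berthet, Q. and Perchet, V. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*, 2017.
- Cassel, A., Mannor, S., and Zeevi, A. A general approach to multi-armed bandits under risk criteria. *COLT*, 2018.
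- Gopalan, A., Prashanth, L. A., Fu, M., and Marcus, S. Weighted bandits or: How bandits learn distorted values that are not expected. *AAAI*, 2017.
- Kock, A. B., Preinerstorfer, D., and Veliyev, B. Treatment recommendation with distributional targets. *J. Econometrics*, 2023.
- Molina, M., Gast, N., Loiseau, P., and Perchet, V. Trading-off price for data quality to achieve fair online allocation. *NeurIPS*, 2023. arXiv:2306.13440.
- Prashanth, L. A. and Bhat, S. A Wasserstein distance approach for concentration of empirical risk estimates. *JMLR*, 2022.
- Rakhlin, A. and Sridharan, K. Online non-parametric regression. *COLT*, 2014.
- Sani, A., Lazaric, A., and Munos, R. Risk-aversion in multi-armed bandits. *NeurIPS*, 2012.
- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Tatlı, M., Mukherjee, A., Prashanth, L. A., Shanmugam, K., and Tajer, A. Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms. *AISTATS*, 2025a. arXiv:2503.08896.
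- Tatlı, M., Mukherjee, A., Prashanth, L. A., Shanmugam, K., and Tajer, A. Preference-centric bandits: Optimality of mixtures and regret-efficient algorithms. arXiv:2504.20877, 2025b.
- Vakili, S. and Zhao, Q. Risk-averse multi-armed bandit problems under mean-variance measure. *IEEE J. Sel. Top. Signal Process.*, 2016.
- Wei, C.-Y. and Luo, H. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Technical Lemmas

We use the minimax theorem of Sion (1958) in the following form. Suppose a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave and continuous in a variable ranging over a convex set. Then the minimum over the first variable and the supremum over the second commute.

### A.1 Empirical survival functions

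Let
$$\mathsf H(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$
This function is jointly convex. Integrating (2) gives
$$|g(p)-g(q)|\le3\sqrt{\mathsf H(p,q)},\qquad g(p)-g(0)\le3\sqrt p,\qquad\max g-\min g\le3.\tag{5}$$
Let $\hat S_{k,m}$ be the empirical survival function of the first $m$ entries of tape $k$, and let $H_k(m)=\int_0^1\mathsf H(\hat S_{k,m},S_k)\,dx$.

**Lemma A.1.** *For all $m\ge1$,*
$$\mathbb E\,H_k(m)^2\le4/m^2\qquad\text{and}\qquad\mathbb E\sup_{i\ge m}H_k(i)^2\le16/m^2.$$
*Moreover, for every constant $A>0$ and every random integer $N\ge1$,*
$$\mathbb E\,[NH_k(N)]\le\mathbb E\,[N/A+A/N]+128 .$$

*Proof.* Let $\hat q$ be the mean of $m$ independent Bernoulli($q$) variables, and let $v=q(1-q)$. We have $\mathsf H(\hat q,q)\le2|\hat q-q|$ and, if $v>0$, $\mathsf H(\hat q,q)\le(\hat q-q)^2/v$.

If $mv\le1$, the first bound gives $\mathbb E\,\mathsf H^2\le4v/m\le4/m^2$. Otherwise, the second bound and $\mathbb E(\hat q-q)^4\le3v^2/m^2+v/m^3$ give the same conclusion. Jensen's inequality in $x$ proves the first claim.

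The sequence $(\hat S_{k,m})_m$ is a reverse martingale. By convexity, $(H_k(m))_m$ is a nonnegative reverse submartingale, and Doob's $L^2$ inequality proves the second claim.

Finally, let $w(m)=m/A+A/m$. Then
$$NH_k(N)\le w(N)+\sup_{m\ge1}\frac{(mH_k(m))^2}{4w(m)} .$$
On the block $2^i\le m<2^{i+1}$, we have $w(m)\ge w(2^i)/2$ and $\mathbb E\sup_m(mH_k(m))^2\le64$. The last term thus has expectation at most $32\sum_{i\ge0}1/w(2^i)\le128$. ∎

### A.2 The dual player: proof of Lemma 3.2

**Clipping.** Given $p\in[0,1]$, let $q$ be its projection on $[L^{-2},1-L^{-2}]$, and take $\lambda\in\partial g(q)$. By (2), $|\lambda|\le L$ and $|g(q)-g(p)|\le2/L$. Hence
$$\ell(\lambda,p)=g(q)+\lambda(p-q)\le g(p)+3/L.\tag{6}$$
Suppose $\lambda>0$. If $q<1/2$, then $p\le q$ and $\lambda^2p\le1$. If $q\ge1/2$, concavity and (2) at $u=1/2$ give $\lambda^2\le2$. The case $\lambda<0$ is symmetric. Therefore $F(p):=\min_{|\lambda|\le L}f_L(\lambda,p)$ satisfies
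$$g(p)\le F(p)\le g(p)+5/L.$$

**Minimax representation.** The loss $f_L$ is convex in $\lambda$ and affine in $y$. So (3) can be rewritten as
$$W_s(m)=\max_{p\in[0,1]}\big\{F(p)+pW_{s+1}(m+1)+(1-p)W_{s+1}(m)\big\}.\tag{7}$$
Choose $p=m/s$ at all remaining steps. Jensen's inequality then gives
$$W_s(m)\ge(n-s)g(m/s)-n\,g(m/s)=-s\,g(m/s).$$
By (3), the loss accumulated after $s$ bits containing $m$ ones is at most $W_0(0)-W_s(m)$. It remains to bound $W_0(0)$.

The maximizers in (7) define random bits $y_s$ with predictable means $p_s$, for which
$$W_0(0)=\mathbb E\Big[\sum_sF(p_s)-n\,g\Big(\frac1n\sum_sy_s\Big)\Big].$$
Apply (6) at $p=\frac1n\sum_sy_s$, with $\sqrt n$ in place of $L$. This gives
$$W_0(0)\le\frac{5n}L+3\sqrt n+\mathbb E\sup_{|\lambda|\le\sqrt n}\ \sum_{s=1}^n\big(g(p_s)-\ell(\lambda,y_s)\big).\tag{8}$$

**Summing over scales.** For integers $i\ge0$ with $2^i<2\sqrt n$, define
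$$M_i=\sum_{s:\,4^ip_s\le144}(p_s-y_s),\qquad Q_i=\sum_{s:\,4^ip_s>144}(p_s/2-y_s).$$
Fix $\lambda\in[0,\sqrt n]$, and let $i\ge0$ be the smallest integer with $\lambda\le2^i$.

Since $g(p_s)\le\ell(\lambda,p_s)$, each summand in (8) is at most $\lambda(p_s-y_s)$. If $4^ip_s>144$, then $i\ge1$ and $\lambda\sqrt{p_s}>6$. Using $\ell(\lambda,y)\ge\lambda y+g(0)$ and (5), the summand is then at most $3\sqrt{p_s}-\lambda y_s\le\lambda(p_s/2-y_s)$. The whole sum is therefore at most $2^i\big(|M_i|+(Q_i)_+\big)$.

Each $M_i$ is a martingale sum, so
$$\mathbb E\max_i4^iM_i^2\le\mathbb E\sum_s\ \sum_{i:\,4^ip_s\le144}4^ip_s\le192\,n .$$
Next, $\mathbb E[e^{p_s/2-y_s}\mid\text{past}]\le e^{p_s/2-p_s(1-1/e)}\le1$. Hence $\mathbb E(Q_i)_+\le\mathbb Ee^{Q_i}\le1$.

Nonnegative prices thus contribute at most $\sqrt{192n}+\sum_i2^i\le18\sqrt n$ to (8). By the reflection $p\mapsto1-p$, negative prices contribute at most the same amount. So $W_0(0)\le5n/L+39\sqrt n$. ∎

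## B Proof of the main Theorem 3.1

### B.1 The bandit player: proof of Lemma 3.3

**The reference mixture.** Let $\kappa=1/\sqrt{KT}$, so that $\kappa K=\sqrt\delta$. Let $\mu$ maximize $V+\kappa B$ over the open simplex. Consider
$$\mathcal L(\alpha,\lambda)=\int_0^1\ell(\lambda(x),S_\alpha(x))\,dx+\kappa B(\alpha),$$
where $\lambda$ ranges over the weakly compact set $\{\lambda\in L^2[0,1]:|\lambda|\le\delta^{-1/2}\}$. This function is convex and norm-continuous in $\lambda$, hence weakly lower semicontinuous. Its minimum over $\lambda$ is $V+\kappa B$.

By Sion's theorem there is a saddle point $(\mu,\lambda^*)$. The first-order condition in $\alpha$ reads
$$\int_0^1\ell(\lambda^*,S_\alpha)\,dx=V(\mu)+\kappa\,(K-\chi(\alpha))\qquad\text{for all }\alpha\in\mathcal P_K.\tag{9}$$
Since $\ell\ge g$, this proves (a).

Apply (a) to the uniform mixture and use (5). This gives $\sum_k1/(K\mu_k)\le K+3/\kappa\le4\sqrt{KT}$. The uniform mixture maximizes $B$, and $\log z\le z$, so
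$$B(\pi)-B(\mu)\le4\sqrt{KT}\qquad\text{for all }\pi.\tag{10}$$

Define
$$\Gamma_t=t\big(V(\mu)-\mathbb E\,U_g(\hat S_t)\big),\qquad A_t=\sum_{s\le t}\mathbb E\,\chi(\pi_s)=\mathbb E\sum_k\frac{N_k(t)}{\mu_k},$$
where $\pi_s$ is the point mass on arm $s$ for $s\le K$. We have $t\,g(\hat S_t(x))\le\sum_{s\le t}\ell(\lambda^*(x),y_s(x))$. Taking expectations and using (9),
$$\Gamma_t\ge\kappa A_t-\sqrt{KT}.\tag{11}$$

**One step of the bandit.** Let
$$D(\alpha,\pi)=\sum_k\Big(\frac{\alpha_k}{\pi_k}-1-\log\frac{\alpha_k}{\pi_k}\Big),$$
which is a sum of nonnegative terms. Let $G_{t-1}$ be the value of $G$ before round $t$, and let $\hat r_t=G_t-G_{t-1}$. Define $\pi_{T+1}$ by step 2 as well.

By optimality of $\pi_t$, the quantity $G_{t-1,k}+\beta_t/\pi_{t,k}$ does not depend on $k$. Hence, for every $\alpha$ in the open simplex,
$$\langle G_{t-1},\pi_t-\alpha\rangle+\beta_t\big(B(\pi_t)-B(\alpha)\big)=\beta_tD(\alpha,\pi_t).\tag{12}$$
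Set $Z_t=\beta_tD(\mu,\pi_t)$ and $d_t=\beta_t-\beta_{t-1}\le3/\sqrt{Kt}$. Use (12) at time $t+1$ with $\alpha=\mu$, and at time $t$ with $\alpha=\mu$ and $\alpha=\pi_{t+1}$. We obtain
$$Z_{t+1}-Z_t=r_t-\langle\hat r_t,\mu\rangle+\Big[\langle\hat r_t,\pi_{t+1}-\pi_t\rangle-\beta_tD(\pi_{t+1},\pi_t)\Big]+d_{t+1}\big(B(\pi_{t+1})-B(\mu)\big).$$
In epoch $j$ we have $0\le r_t\le L_j\le\beta_t/2$. Keeping only the coordinate $k_t$, the bracket is at most
$$\sup_{z>0}\big\{r_t(z-1)-\beta_t(z-1-\log z)\big\}=-r_t-\beta_t\log(1-r_t/\beta_t)\le r_t^2/\beta_t\le r_t^2/L_j .$$
By Jensen's inequality, $r_t^2\le\int\big((\lambda_t)_+^2y_t+(\lambda_t)_-^2(1-y_t)\big)$. The conditional mean of $\langle\hat r_t,\mu\rangle$ is $\int(\lambda_tS_\mu+(\lambda_t)_-)$. Therefore
$$\mathbb E\Big[r_t-\langle\hat r_t,\mu\rangle+\frac{r_t^2}{L_j}\Big]\le\mathbb E\int\big(f_{L_j}(\lambda_t,y_t)-\ell(\lambda_t,S_\mu)\big)\le\mathbb E\int f_{L_j}(\lambda_t,y_t)-V(\mu).\tag{13}$$

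**Summing over time.** Fix $K\le t\le T$, and sum over the rounds $K+1,\dots,t$.

Apply Lemma 3.2 at every threshold and in every epoch, including a last incomplete one. Its error terms add up to at most $44\sum_{j:\,n_j<T}\sqrt{Kn_j}\le C\sqrt{KT}$. Concavity of $g$ merges the frequencies of the epochs into $\hat S_t$, and by (5) the first $K$ rounds cost at most $3K$. So the right-hand sides of (13) sum to at most $-\Gamma_t+C\sqrt{KT}$.

We turn to the barrier terms. By (10), the initial value $Z_{K+1}=\beta_{K+1}(B(\pi_{K+1})-B(\mu))$ and the last term $d_{t+1}(B(\pi_{t+1})-B(\mu))$ are at most $C\sqrt{KT}$. For the others, use $\log z\le\theta z+\theta^{-1/2}$ with $\theta=\kappa/(2d_s)$:
$$d_s\big(B(\pi_s)-B(\mu)\big)\le\frac\kappa2\chi(\pi_s)+Kd_s\sqrt{2d_s/\kappa}\le\frac\kappa2\chi(\pi_s)+CK^{1/2}T^{1/4}s^{-3/4}.$$
Altogether,
$$\mathbb E\,Z_{t+1}+\Gamma_t\le\frac\kappa2A_t+C\sqrt{KT}.$$
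Combine this with (11) and $Z_{t+1}\ge0$. Each of $\kappa A_t$, $\Gamma_t$ and $\mathbb EZ_{t+1}$ is then at most $C\sqrt{KT}$. Taking $t=T$ proves (b), and also $\mathbb E\sum_k\hat\alpha_k/\mu_k=A_T/T\le CK$.

**The reverse ratio.** We have $z-1-\log z\ge z/2-1$. The bound on $\mathbb EZ_t$ therefore gives
$$\mathbb E\sum_k\frac{\mu_k}{\pi_{t,k}}\le CK\sqrt{T/t}\qquad\text{for }K<t\le T.$$
For such $t$, write $N=N_k(t-1)\ge1$ and $z=t/N$. Then
$$\mathbb E\Big[\frac{t^2}{N_k(t)}\,\Big|\,\text{past}\Big]-\frac{(t-1)^2}{N}=\frac{2t-1}N-\frac{\pi_{t,k}\,t^2}{N(N+1)}\le2z-\frac{\pi_{t,k}z^2}2\le\frac2{\pi_{t,k}} .$$
Sum over $t$, multiply by $\mu_k/T$, and sum over $k$. This gives
$$\mathbb E\sum_k\frac{\mu_k}{\hat\alpha_k}\le\frac{K^2}T+\frac{CK}T\sum_{t\le T}\sqrt{T/t}\le CK,$$
which completes (c). ∎

### B.2 The upper bound

**From the empirical distribution to the mixture.** We have $\hat S_T=\sum_k\hat\alpha_k\hat S_{k,N_k(T)}$. By (5), joint convexity of $\mathsf H$ and Jensen's inequality,
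$$\mathbb E\,|U_g(\hat S_T)-V(\hat\alpha)|\le3\Big(\frac1T\sum_k\mathbb E\big[N_k(T)H_k(N_k(T))\big]\Big)^{1/2}\le C\sqrt\delta .$$
The last step uses Lemma A.1 with $A=T\mu_k$, and Lemma 3.3(c).

Let $\alpha^*$ be optimal for $U_h$, and set $X=\chi(\alpha^*)/K$ and $Y=\frac1K\sum_k\mu_k/\hat\alpha_k$. Since $\tilde h=(\rho/\sqrt\delta)g$, parts (a) and (b) of Lemma 3.3 yield
$$U_{\tilde h}(S_{\alpha^*})-\mathbb E\,U_{\tilde h}(S_{\hat\alpha})\le\rho\,(C-X).\tag{14}$$

**Removing the extension.** Write $\tilde h(u)-h(u)=e_0(u)+e_1(1-u)$, where $e_0$ and $e_1$ are nonincreasing and vanish on $[\delta,1]$.

The two linear pieces of $\tilde h$ have slopes at most $\sigma/\sqrt\delta$ in absolute value. So for $u\le\delta$,
$$e_i(u/K)-e_i(u)\le\xi+\sigma\sqrt\delta=\rho .$$
For $u>\delta$, the left side is at most its value at $u=\delta$. The bound therefore holds for all $u$. By iteration, $v\ge u/K^j$ implies $e_i(v)-e_i(u)\le j\rho$.

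Let $R=\max_k\alpha^*_k/\hat\alpha_k$, so that $1\le R\le K^2XY$. Pointwise, $S_{\hat\alpha}\ge S_{\alpha^*}/R$ and $1-S_{\hat\alpha}\ge(1-S_{\alpha^*})/R$. Using $2\log_Kz\le z+1$, we get
$$U_{\tilde h-h}(S_{\hat\alpha})-U_{\tilde h-h}(S_{\alpha^*})\le2\rho\lceil\log_KR\rceil\le\rho\,(8+X+Y).$$
Take expectations and add (14). The terms in $X$ cancel, and $\mathbb EY\le C$ by Lemma 3.3(c). Hence $\mathrm{Reg}\le C\rho$. ∎

### B.3 The lower bound

**Lemma B.1.** *Let $h$ be any continuous function. If $u\in(0,1)$ and $v\in[0,1]$ satisfy $(u-v)^2\le2\delta u(1-u)$, then*
$$\mathcal R(h,K,T)\ge\frac1{181}\Big(h(u)-\max_{0\le z\le3/(2K)}h\big(v+z(u-v)\big)\Big).$$

*Proof.* Fix an algorithm. Under $P_0$, all arms are Bernoulli($v$). Choose $j$ with $\mathbb E_0N_j(T)\le T/K$. Under $P_j$, arm $j$ is changed to Bernoulli($u$).

Let $m=\lfloor3T/(2K)\rfloor$ and $E=\{N_j(T)\le m\}$. Markov's inequality gives $P_0(E)\ge1/3$. The event $E$ depends on tape $j$ only through its first $m$ entries. By Cauchy–Schwarz applied to their likelihood ratio,
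$$P_0(E)^2\le P_j(E)\Big(1+\frac{(u-v)^2}{u(1-u)}\Big)^m\le e^3P_j(E).$$
So $P_j(E)\ge1/181$. Under $P_j$, a mixture $\alpha$ has utility $h(v+\alpha_j(u-v))$, and the optimum is at least $h(u)$. The realized regret is nonnegative outside $E$, which proves the claim. ∎

Now let $h$ be concave. Replacing $h$ by $u\mapsto h(1-u)$ leaves the family of bounds in Lemma B.1 unchanged. It therefore suffices to treat positive slopes in $\sigma$, and the left endpoint in $\xi$.

For $\sigma$, take $u\in[\delta,1-\delta]$ and a positive $\lambda\in\partial h(u)$. Set $v=u-\sqrt{\delta\bar u}\ge0$. For $z\le3/4$, concavity gives $h(v+z(u-v))\le h(u)-\lambda\sqrt{\delta\bar u}/4$. Hence $\mathcal R\ge\sigma\sqrt\delta/724$.

For $\xi$, let $u^*$ be a maximizer of $h$. If $u>u^*$ and $h(u)>h(u/K)$, then $u/K<u^*$, so replacing $u$ by $u^*$ does not decrease $h(u)-h(u/K)$. We may thus assume $0<u\le\min(\delta,u^*)$, and $h$ is nondecreasing on this range.

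With $v=0$ and $s=3/(2K)$, Lemma B.1 gives $h(u)-h(su)\le181\,\mathcal R$. Apply this at $u$, $su$ and $s^2u$, and note that $s^3\le1/K$. We get $h(u)-h(u/K)\le543\,\mathcal R$. Together with the bound on $\sigma$, this gives $\mathcal R\ge c\rho$. ∎

## C Non-concave Distortions: proof of Theorem 4.1

A tame $h$ satisfies $|h'(u)|\le C\bar u^{\,a-1}$ almost everywhere.

Suppose first that $h$ is concave. This bound gives $\rho\le C\delta^a$. If $a<1/2$, a cusp of order $a$, which must be a pit, gives $\xi\ge c\delta^a$. If $a=1/2$, then $\sigma\ge c$ for small $\delta$. For the remaining values of $\delta$ we have $\xi\ge c$, because $h$ strictly increases away from at least one endpoint. Theorem 3.1 concludes this case.

From now on, $h$ is not concave.

### C.1 The upper bound

We use two inequalities, valid for $u,v\in[0,1]$ and $0\le\theta\le1/2$:
$$|h(u)-h(v)|\le C\,\mathsf H(u,v)^a,\qquad h(u)-h\big((1-\theta)u+\theta v\big)\le C\theta^b.\tag{15}$$
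The first follows by integrating $|h'|$ and using $|u^a-v^a|\le|\sqrt u-\sqrt v|^{2a}$. For the second, suppose $v>u$. Integrate $-h'(s)\le C(s^{b-1}+(1-s)^{-1})$ from $u$ over a length of at most $\theta(1-u)$. The case $v<u$ is symmetric.

Let $m=\lceil\delta^{-b/(a+b)}\rceil$ and $\theta=3m\delta$. If $\theta>1/2$, then $\delta\ge c$ and the bound is trivial. Otherwise, proceed as follows.

1. Pull each arm $m$ times.
2. For $mK$ further rounds, let $\alpha_t$ maximize $U_h\big(\sum_k\alpha_k\hat S_{k,N_k(t-1)}\big)$, and pull $k_t\sim\alpha_t$.
3. Choose one of these $mK$ rounds, $\tau$, uniformly at random. Pull each arm $k$ another $\lceil(T-3mK)\alpha_{\tau,k}\rceil$ times. Use any remaining rounds arbitrarily.

Let $\epsilon_t(\alpha)=\sum_k\alpha_kH_k(N_k(t-1))$. By (15), convexity of $\mathsf H$ and the choice of $\alpha_t$,
$$U_h(S_{\alpha^*})-U_h(S_{\alpha_t})\le C\big(\epsilon_t(\alpha^*)^a+\epsilon_t(\alpha_t)^a\big).$$
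Lemma A.1 gives $\mathbb E\,\epsilon_t(\alpha^*)\le4/m$.

For the other term, $\mathbb E\,\epsilon_t(\alpha_t)=\mathbb E\,H_{k_t}(N_{k_t}(t-1))$, and each pair of an arm and a count occurs in at most one round. Using $z\le1/m+mz^2/4$ and Lemma A.1,
$$\mathbb E\,\epsilon_\tau(\alpha_\tau)\le\frac1m+\frac1{mK}\sum_k\sum_{i\ge m}\frac m4\,\mathbb EH_k(i)^2\le\frac3m .$$
Finally, $\hat\alpha\ge(1-\theta)\alpha_\tau$ coordinatewise, so $\hat\alpha=(1-\theta)\alpha_\tau+\theta\alpha'$ for some $\alpha'\in\mathcal P_K$. Jensen's inequality and (15) give
$$\mathrm{Reg}\le C(m^{-a}+\theta^b)\le C\delta^{ab/(a+b)}.\qquad∎$$

### C.2 The lower bound

We build survival functions from *columns*. A column with weight $w$ and levels $(s,t)$ is an interval of thresholds of length $w$, on which $S_1=s$ and $S_2=\dots=S_K=t$. A list of columns defines an instance if it can be ordered so that the levels of every arm are nonincreasing. Any unused length receives the levels $(0,0)$.

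We measure utilities relative to arm 1. With $z=1-\alpha_1$, a column then contributes $w\,[h(s+z(t-s))-h(s)]$.

**Step 1: making mixtures costly.** Since $h$ is locally Lipschitz and non-constant, $h'$ exists and is nonzero on a set of positive measure. Concavity is a local property, so $h$ fails to be concave on some closed interval $J\subset(0,1)$ shorter than this measure. Fix distinct points $u_1,u_2,u_3\in(0,1)\setminus J$ with $h'(u_i)\ne0$.

For small $\eta>0$, the function $h(u)-\eta u^2$ is still not concave on $J$. It lies strictly below one of its chords at some point. Take a maximal interval $(s,t)$ on which it does so. Then $\psi_0(z)=h(s+z(t-s))-h(s)$ satisfies
$$\psi_0(z)\le z\psi_0(1)-\eta(t-s)^2z(1-z).$$

If $b<1$, let $e\in\{0,1\}$ be a peak of order $b$. Take $v$ close to $e$, so that the segment between them avoids $J$ and the $u_i$. The function $\psi_1(z)=h(e+z(v-e))-h(e)$ is at most $-cz^b$, and is Lipschitz on $[1/2,1]$. Treating $z\le1/2$ and $z\ge1/2$ separately,
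$$\psi_1(z)\le z\psi_1(1)-cz^b(1-z)+Cz(1-z).$$

If $b=1$, let $\psi=\psi_0$. Otherwise, let $\psi$ be a convex combination of $\psi_0$ and $\psi_1$, with a small positive weight on $\psi_1$. In both cases, with $A=\psi(1)$ and some $c_1>0$,
$$\psi(z)\le Az-c_1z^b(1-z).$$
For any $w\le1/4$, at most two columns of total weight $w$ contribute $w\psi(z)$.

**Step 2: creating a tie.** Add a column with weight $1/4$ and levels $(u_1,\ u_1+4wy/h'(u_1))$, where $|y+A|\le c_1/8$. Fix $w$ small enough that, for all such $y$, its contribution is within $wzc_1/8$ of $wyz$. This is possible by differentiability at $u_1$.

Let $\phi_y(z)$ be the total contribution so far. For $z\le1/2$, we have $\phi_y(z)\le-wc_1z^b/4$. The continuous function $y\mapsto\max_{z\in[1/2,1]}\phi_y(z)$ is nonpositive at $y=-A-c_1/8$ and nonnegative at $y=-A+c_1/8$. Choose $y$ at which it vanishes, and let $z^*$ attain the maximum.

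Replace the levels $(s,t)$ of each column by $(s,\ s+z^*(t-s))$. The total contribution becomes $\phi(z)=\phi_y(zz^*)$, and
$$\phi\le0,\qquad\phi(0)=\phi(1)=0,\qquad\phi(z)\le-cz^b\ \text{ for }z\le1/2.\tag{16}$$

**Step 3: hiding a better arm.** Let $\Delta>0$ be small, and add two more columns of weight $1/4$.

The first has levels $(u_2,\ u_2+4o/h'(u_2))$, where $o=\pm2\Delta$. Its contribution is within $z\Delta$ of $zo$.

The second has levels $(s,t^0)$ in the *base instance*. For $j\ge2$, *instance $j$* is the same, except that arm $j$ has level $t^1$ in this column. For a large constant $C_0$, we use any applicable row of the following table.

| Case | Levels | $o$ |
|---|---|---|
| $a=1/2$ | $s=t^0=u_3$, and $t^1=u_3+C_0\Delta\,\mathrm{sign}\,h'(u_3)$ | $-2\Delta$ |
| $a<1/2$ is the order of a pit $e'$ | $s=t^0=e'$, and $t^1$ is at distance $C_0\Delta^{1/a}$ from $e'$ | $-2\Delta$ |
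| $a<1/2$ is the order of a peak $e'$ | $s=t^1=e'$, and $t^0$ is at distance $C_0\Delta^{1/a}$ from $e'$ | $+2\Delta$ |

For small $w$ and $\Delta$, these are valid instances. Indeed, different columns use disjoint ranges of levels, except possibly two columns at the same peak. In those two, arm 1 has the same level, and every other arm is closer to the peak in the last column.

In the first two cases, the last column contributes $0$ in the base instance. In instance $j$ it contributes at most $C\alpha_j^a\Delta$, and at least $4\Delta$ when $\alpha_j=1$. In the third case, it contributes at most $-4z\Delta$ in the base instance. In instance $j$ it contributes at most $0$, with equality when $\alpha_j=1$. In all cases, the following hold.

- (i) In the base instance, every mixture has utility at most $\phi(z)-z\Delta$, while arm 1 has utility $0$.
- (ii) In instance $j$, every mixture has utility at most $Cz^a\Delta$, while arm $j$ has utility at least $\Delta$.
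- (iii) The squared Hellinger distance between the two laws of arm $j$ is at most $C\Delta^{1/a}$.

For (iii), the two laws differ by moving a mass $|t^1-t^0|$ between two atoms. The squared distance is always at most $2|t^1-t^0|$. In the first case both atoms have mass at least $c$, so it is at most $C|t^1-t^0|^2$.

**Step 4: change of measure.** Let $\Delta=c_2\delta^{ab/(a+b)}$ with $c_2$ small. Set $\theta=\Delta^{1/b}$ and $\hat z=1-\hat\alpha_1$.

By (i) and (16), the realized regret in the base instance is at least $c\Delta$ when $\hat z>\theta$. By (ii), the realized regret in instance $j$ is at least $\Delta/2$ when $\hat z\le\theta$.

If $\hat z>\theta$ has probability at least $1/2$ in the base instance, we are done. Otherwise, let $m=2\theta T/(K-1)\le4\theta/\delta$. When $\hat z\le\theta$, at least half of the arms $j\ge2$ have $N_j(T)\le m$. So for some $j$, the event $E=\{\hat z\le\theta,\ N_j(T)\le m\}$ has probability at least $1/4$ in the base instance.

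This event depends on tape $j$ only through its first $\lfloor m\rfloor$ entries. Squared Hellinger distance is subadditive over products. By (iii), the total variation distance between the two laws of these entries is therefore at most
$$\big(Cm\Delta^{1/a}\big)^{1/2}\le\big(C\Delta^{1/a+1/b}/\delta\big)^{1/2}\le1/8,$$
provided $c_2$ is small enough. Hence $E$ has probability at least $1/8$ in instance $j$, and the regret there is at least $\Delta/16$. In both cases $\mathcal R\ge c\,\delta^{ab/(a+b)}$. ∎
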